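# How Shallow Can Local-Set Graph Wavelets Be? Additive Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many levels does a wavelet basis need if it is built by repeatedly splitting a graph into two connected parts? Does splitting as evenly as possible come close to the minimum? Can any efficient rule come close? The number of levels enters the sparsity and detection guarantees of Chen, Yang, Zong, Singh and Kovačević, and its minimum $L^*$ is the optimum of the minimum edge ranking spanning tree problem. For every connected graph with $N$ nodes, we construct in polynomial time a decomposition with $L^*+O((L^*)^{1/3}\log^3N)$ levels. This is asymptotically optimal whenever $L^*/\log^{9/2}N\to\infty$. We also prove that a power of $L^*$ must be lost unless P = NP: for some $c>0$, additive error $c(L^*)^{1/4}$ is NP-hard to achieve, even on graphs of treewidth at most five. The best exponent thus lies between $1/4$ and $1/3$. Finally, we show that the most even splits can use $N/6$ levels where $O(\log N)$ suffice, although on every connected graph they give the wavelet statistic the detection guarantee of the graph scan statistic.

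## I. Introduction

A binary attribute on a graph is localized when few edges separate its activated nodes from the others. To detect such attributes under Bernoulli noise, Chen, Yang, Zong, Singh and Kovačević [1] use a Haar-like basis of *local sets*: the node set is split into two connected parts, and each part is split again until single nodes remain.

Their analysis rests on the depth $L$ of this recursion, called the decomposition level. An attribute with $\rho$ boundary edges has at most $1+\rho L$ nonzero coefficients. They therefore seek to minimize $L$, prescribe splits that are as even as possible, and derive their detection theorem with $L=O(\log N)$.

Connected sets cannot always be split evenly. A star needs $N-1$ levels, and any network containing a node with many pendant neighbors needs many levels. We ask how far the level can be reduced on a given graph, and how much of that reduction an efficient algorithm can obtain.

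**Contributions.** For connected graphs with minimum level $L^*$, we give:

- a polynomial-time *construction* with level $L^*+O((L^*)^{1/3}\log^3N)$, obtained by rounding a lower bound that holds for every decomposition;
- a *hardness result*, which shows that the exponent $1/3$ cannot be reduced below $1/4$ unless P = NP; and
- an *analysis of the most even splits*, which can miss $L^*$ by a factor of order $N/\log N$, but detect at attribute strength $O(\sqrt{\rho\log N})$, in place of the $O(\sqrt\rho\log N)$ of [1, Theorem 1].

**Paper outline.** Section II defines the problem and Section III discusses earlier work. Section IV states the results with their main ideas, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes. Edge weights play no role. For $A\subseteq V$, let $\partial A$ be the set of nodes outside $A$ with a neighbor in $A$, and let $\mathrm{TV}_0(\mathbf 1_A)$ be the number of edges leaving $A$. Logarithms written $\log$ have base two.

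A *decomposition* is a binary tree of connected node sets. Its root is $V$, its leaves are the singletons, and each internal set $S$ is partitioned by its children $S_1,S_2$. Its *level* $L$ is its depth, and $L^*=L^*(G)$ is the smallest possible level. Each split gives the vector
$$
\mathbf w_S=\sqrt{\frac{|S_1||S_2|}{|S|}}\left(\frac{\mathbf 1_{S_1}}{|S_1|}-\frac{\mathbf 1_{S_2}}{|S_2|}\right).
$$
Together with $\mathbf 1_V/\sqrt N$, these vectors form an orthonormal basis $\mathrm W$, and
$$
\|\mathrm W^T\mathbf 1_C\|_0\le 1+L\,\mathrm{TV}_0(\mathbf 1_C)
$$
for every $C$ [1], [2]. The attribute that activates only a deepest node has exactly $1+L$ nonzero coefficients.

**Detection.** We observe independent Bernoulli variables $y_v$. Under $H_0$, all have mean $\epsilon$. Under $H_1$, the mean is $\mu>\epsilon$ on a set $C$ with $\mathrm{TV}_0(\mathbf 1_C)\le\rho$, where $\rho\ge1$, and $\epsilon$ elsewhere. The graph wavelet statistic is $\widehat w=\max_S|\mathbf w_S^T\mathbf y|$.

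**Schedules.** Read from the leaves, a decomposition is a *schedule*. We start with singleton clusters, and each round merges disjoint pairs of adjacent clusters. Thus $L^*$ is the smallest number of rounds that leaves one cluster.

A nonempty set $A\ne V$ *ends* in the first round after which it contains no whole cluster. Its subsets end no later. Just before this round, $A$ contains a cluster, and in this round any such cluster is merged with one that meets $\partial A$. We choose a node of $\partial A$ in that partner and say that it *takes* $A$. Among disjoint sets, a node takes at most one per round.

## III. Related Work

The local-set basis is developed in [1]–[3], where even splits are the design principle. The earlier spanning tree wavelets of [4] have polylogarithmic depth on every connected graph because they allow disconnected sets. Detection guarantees of order $\sqrt{\rho\log N}$ are known for scan statistics when $\rho\ge\log N$ [1], [5], and for a penalized test in Gaussian noise [6]. Theorem 3 obtains this order for the local-set wavelet statistic.

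On a tree, $L^*$ is the edge ranking number [7], which can be computed in linear time [8]. Choosing one crossing edge for each split shows that, in general, $L^*$ is the smallest edge ranking number of a spanning tree.

The closest earlier work is that of Makino, Uno and Ibaraki [9], who introduced this problem. They proved that solving it exactly is NP-hard and obtained the approximation ratio
$$
\frac{\min\{(D^*-1)(\log N)/D^*,\;D^*-1\}}{\log(D^*+1)-1},
$$
where $D^*$ is the smallest maximum degree of a spanning tree. This ratio tends to one only if $D^*=N^{1-o(1)}$. Separator lower bounds have also been used for the related problem of broadcasting along node-disjoint paths [10], [11].

We use the Steiner tree algorithm of Fürer and Raghavachari [12], and our Lemma 1 is a nested variant of the low-degree hierarchy of Duan and Pettie [13]. The rounding draws on conditional linear programs [14], iterated rounding [15], geometric grouping [16], and the matching of leftover fractional jobs to machines [17].

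## IV. Methodology

We first construct decompositions of nearly minimum level. We then limit the accuracy of every efficient construction, and finally examine even splits.

### A. Nearly Minimum Level

The construction turns the problem into a scheduling problem on a fixed, shallow hierarchy.

Suppose each node has a nonnegative integer *rank*. A *block* of rank $j$ is a component of the subgraph induced by the nodes of rank at most $j$ that contains a node of rank $j$. The *top* $Y_A$ of such a block $A$ is its set of nodes of rank $j$.

The blocks form a tree with root $V$, in which the children of $A$ are the components of $G[A]-Y_A$. The tops partition $V$, and we write $B(x)$ for the block whose top contains $x$.

**Lemma 1.** For every integer $K\ge3$, we can find in polynomial time ranks with maximum $d\le\log N/\log(K-1)$ and, for every block $A$, a tree $F_A\subseteq G[A]$ that contains $Y_A$ and has maximum degree at most $K+2$.

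Fix these blocks. A *legal host* for a block $A\neq V$ is a node of $\partial A$ or a block strictly containing $A$. If the host $x$ is a block, put $B(x)=x$. Every legal host satisfies $B(x)\supsetneq A$.

A *plan of length $T$* gives each block a time $t_A\in\{0,\dots,T\}$ and each block $A\ne V$ a legal host $x_A$. We require $t_V=T$, and $t_A\le t_{A'}$ whenever $A\subseteq A'$. The load and capacity of a host from time $s$ onward are
$$
\ell(x,s)=\#\{A:x_A=x,\ t_A\ge s\},\qquad
\kappa(x,s)=\begin{cases}(t_{B(x)}-s)_+,&x\text{ a node},\\0,&x\text{ a block}.\end{cases}
$$
The plan has *excess* at most $\Gamma$ if $\ell(x,s)\le\kappa(x,s)+\Gamma$ for all $x$ and all $0\le s\le T$.

Lemma 2 shows that plans give a lower bound on the level. Lemma 3 finds a plan of small excess, and Lemma 4 converts it into a decomposition.

**Lemma 2.** For every integer $T\ge L^*$, there is a plan of length $T$ and excess at most one.

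**Lemma 3.** Let $N$ exceed a universal constant, let $T$ be an integer with $\log^2N\le T\le N$, and let $K=\lceil T^{1/3}\rceil$. In polynomial time we can either certify that no plan of length $T$ has excess at most one, or find a plan of length $T$ and excess $O(K\log N)$.

**Lemma 4.** A plan of length $T$ and excess at most $\Gamma$ yields, in polynomial time, a decomposition of level at most $T+O((d+1)(\Gamma+K)\log N)$.

**Theorem 1.** A deterministic polynomial-time algorithm constructs, for every connected graph, a decomposition of level
$$
L\le L^*+O\big((L^*)^{1/3}\log^3N\big).
$$

**Corollary 1.** If $L^*/\log^{9/2}N\to\infty$, the constructed level is $(1+o(1))L^*$.

The proofs are in Appendix A. The main difficulty is that changing the time of one block can change the hosts of many blocks inside it.

Blocks that send out at least $K^2$ of their sub-blocks are rare, so they can be postponed at a cost of $O(T/K^2)$ per host. Every other block can take back a fraction $1/K$ of what it sends out, at a cost of $K$. With this margin, the rounding needs to preserve only $O(K\log T)$ constraints per host on what is sent out. These costs balance at $K\approx T^{1/3}$.

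### B. A Lower Bound for Efficient Constructions

The minimum degree of a spanning tree can be approximated within an additive one [12]. One might therefore hope to approximate $L^*$ within an additive polylogarithmic term. The next lemma rules this out unless P = NP.

**Lemma 5.** Given a cubic graph $H$ with $n$ nodes, we can construct in polynomial time an integer $\Lambda=\Theta(n^4)$ and a connected graph $G$, with $\Theta(n^8)$ nodes and treewidth at most five, such that
$$
\Lambda-\alpha(H)-1\le L^*(G)\le\Lambda-\alpha(H)+O(\log n).
$$
Here $\alpha(H)$ is the independence number.

**Theorem 2.** There is a constant $c>0$ such that approximating $L^*$ within additive error $c(L^*)^{1/4}$ is NP-hard. This holds even for graphs of treewidth at most five with $L^*=\Theta(\sqrt N)$.

The proofs are in Appendix B. Each node of $H$ becomes a component attached to one central node. A component can finish $\Theta(n)$ rounds early, but only by delaying $\Theta(n^2)$ pieces that the central node must absorb. Each edge of $H$ becomes a time window in which its two endpoints cannot both cause this delay.

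### C. Even Splits

Call a split of $S$ *tree-even* if $G[S]$ has a spanning tree in which no single-edge deletion gives a more even split. The most even connected split, prescribed in [1], is tree-even. So is the best single-edge split of any spanning tree, which is easy to compute.

**Theorem 3.**

(a) For every $n\ge2$, there is a planar graph with $N=6n$ nodes and $L^*\le3\log N$ on which every decomposition that starts with a most even connected split has level greater than $N/6$.

(b) On any connected graph, suppose that every split is tree-even. Then every $C$ with $\mathrm{TV}_0(\mathbf 1_C)\le\rho$ satisfies
$$
\max_S(\mathbf w_S^T\mathbf 1_C)^2\ge\frac{\min\{|C|,N-|C|\}}{512\,\rho}.
$$
For $0<\delta<1$, the test that rejects when $\widehat w>\sqrt{\frac12\ln(2N/\delta)}$ has both error probabilities at most $\delta$ whenever
$$
(\mu-\epsilon)\sqrt{\min\{|C|,N-|C|\}}\ge32\sqrt{\rho\ln(2N/\delta)}.
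$$

The proof is in Appendix C. The idea behind (b) is that a very uneven tree-even split occurs only where every localized attribute is already almost constant.

### D. Discussion- *Sparsity.* The most even splits can be far from minimizing the level. Theorem 1 attains the minimum to first order when $L^*\gg\log^{9/2}N$. It gives no improvement when $L^*=O(\log N)$.
- *Detection.* A large level need not harm detection. Theorem 3(b) removes the assumption $L=O(\log N)$ and saves a factor $\sqrt{\log N}$. We do not claim this guarantee for the splits of Theorem 1 or for the 2-means heuristic of [1].
- *Computation.* The algorithm of Theorem 1 solves large linear programs. It shows what polynomial time permits and is not meant as a practical method.

## V. Conclusions

The minimum level of a local-set wavelet basis can be approached in polynomial time within an additive cube root, up to logarithmic factors. Unless P = NP, the error cannot be reduced below a constant times the fourth root. Even splits can fail badly at minimizing the level while remaining effective for detection. We have not determined the exact exponent between $1/4$ and $1/3$, nor whether the ratio can tend to one when $L^*=\Theta(\log N)$.

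## Appendix

### A. Proof of Theorem 1

We use the following result of [12], in the form given in [13, Theorems 3.1 and 3.2]. Given a connected graph $H$ and a nonempty set of terminals, one can compute in polynomial time a tree $F\subseteq H$ that contains the terminals and has only terminals as leaves, together with a node set $X$, such that:

- the maximum degree $D$ of $F$ exceeds the smallest possible value by at most one;
- $X$ consists of all nodes of degree $D$ and some nodes of degree $D-1$ in $F$; and
- terminals in different components of $F-X$ lie in different components of $H-X$.

Suppose $D\ge4$, and contract each component of $F-X$. The resulting tree has at least $\sum_{x\in X}(\deg_Fx-2)\ge(D-3)|X|$ leaves, and each of them contains a leaf of $F$. Hence at least $(D-3)|X|$ components of $H-X$ contain terminals.

**Proof of Lemma 1.** Start with all ranks zero. Apply the cited algorithm to each $G[A]$ with terminals $Y_A$. If it returns degree at least $K+3$ for a block $A$ of rank $j$, raise the nodes of $X$ to rank $j+1$ and repeat. This replaces $A$ by at least $K|X|$ blocks of rank $j$.

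Let $n_j$ count the nodes that have ever had rank $j$. Let $c_j$ be the number of current blocks of rank $j$ plus the number of nodes that have been raised from rank $j$. Then $c_j\le n_j$. Moreover:

- A raise to rank $j+1$ increases $c_j$ by at least $K|X|-1\ge(K-1)|X|$.
- A raise to rank at most $j$ destroys no block of rank $j$.
- After a raise to a rank above $j+1$, each former block of rank $j$ contains a new block of rank $j$ or a node just raised from rank $j$. Thus $c_j$ does not decrease.

Therefore $n_j\ge(K-1)n_{j+1}$ at all times. Since $n_0=N$, no rank exceeds $\log N/\log(K-1)$. Ranks only increase, so the procedure stops after polynomially many raises. ∎

**Proof of Lemma 2.** Take an optimal schedule. For a block $A\ne V$, let $t_A$ be the round in which $A$ ends, and put $t_V=T$. These times are monotone under inclusion.

Working down from the root, choose for each $A\neq V$ a cluster $Q_A\subseteq A$ that is present just before round $t_A$, as follows. Let $A'$ be the parent of $A$.

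- If $A'\neq V$ and $Q_{A'}\subseteq A$, then $t_A=t_{A'}$. Let $A$ inherit $Q_A=Q_{A'}$, and give it the host $A'$.
- Otherwise, choose any such cluster. As host, choose a node of $\partial A$ in the cluster with which $Q_A$ merges in round $t_A$.

Each block hosts at most one block. Suppose that two blocks have the same node host and the same time. Their chosen clusters coincide, since both are the partner of the host's cluster in that round. The blocks are therefore nested, and the smaller one would have inherited this cluster, a contradiction.

A node $x$ thus hosts at most one block at each time, and none after time $t_{B(x)}$. The excess is at most one. ∎

**Proof of Lemma 3.** The *history* of a block is the list of times of that block and its ancestors. Say that a random plan has excess at most $\Gamma$ if
$$
\mathbb E\big[\ell(x,s)\mid\text{history of }B(x)\big]\le\kappa(x,s)+\Gamma
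\tag{1}
$$
for all $x$, all $s$, and all histories of positive probability.

*The linear program.* Use as variables the probabilities $p(A,\omega,x)$ that $A$ has history $\omega$ and host $x$. Require that summing out the time and host of $A$ gives the distribution of its parent's history. The root has a single history. Any nonnegative solution is realized by a random plan, obtained by sampling down the block tree.

After multiplication by the probability of the conditioning history, (1) is linear in these variables. A block has at most $(T+1)^d=N^{O(1)}$ histories, because $\log T=O(\log(K-1))$. We can therefore decide in polynomial time whether a random plan with a given excess exists, also when some times are prescribed. If none has excess at most one, we have the required certificate. Otherwise, we apply the following claim repeatedly.

*Claim.* Suppose that a random plan has excess at most $\Gamma\le T$, and that all blocks of depth less than $j$ have deterministic times. In polynomial time we can choose times for the blocks of depth $j$ so that some random plan with all these times has excess at most $\Gamma+O(K\log T)$.

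To prove the claim, call the blocks of depth $j$ *items*. They are disjoint. A host $x$ is *upper* if $B(x)$ has depth less than $j$. Otherwise, it is *inner* to the item that contains $B(x)$, and only blocks strictly inside that item can use it.

An *export* of an item $A$ is a block strictly inside $A$ that has an upper host. Note that this host is also legal for $A$.

An *option* for $A$ is a joint law for the times and hosts of the blocks contained in $A$, under which $t_A$ is deterministic. Conditioning on $t_A$ expresses the current law as a mixture of options $o$ with weights $z_o$. Each satisfies (1) at the inner hosts, since their histories include $t_A$. Let $a_o(x,s)$ be the expected number of exports with host $x$ and time at least $s$. The *size* of $o$ is $\sum_xa_o(x,0)$.

At an upper host, (1) is unconditional. Its load comes from blocks of depth less than $j$, from the items themselves, and from their exports. We never change the first contribution.

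To *pool* a mixture of options, reset $t_A$ to the time of the parent of $A$, and give $A$ a new, possibly random, legal host. The result is a single option with the same expected exports.

Pooling preserves (1) at inner hosts. Indeed, capacities can only increase, and each new conditional inequality follows by averaging old ones. At an upper host, pooling adds at most the probability that the item is newly assigned to it.

*Step 1: large options.* For an item $A$, put
$$
b_A(x)=\sum_oz_oa_o(x,0),\qquad m_A=\sum_xb_A(x),\qquad p_A=\min\{1,m_A/K^2\}.
$$
By Markov's inequality, the options of size greater than $K^2$ have total weight at most $p_A$. If $p_A>0$, pool a portion of weight exactly $p_A$ that includes all of them, splitting the weight of one option if necessary. Choose the new host $x$ with probability $b_A(x)/m_A$.

The load of an upper host $x$ increases by at most
$$
\sum_A b_A(x)/K^2\le(T+\Gamma)/K^2\le2K.
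$$
Items with $p_A=1$ now have a single option, and we set them aside. For every other item, all options have size at most $K^2$. This includes the pooled option, whose size is at most $m_A/p_A$.

*Step 2: a margin.* In every option of a remaining item $A$, reassign each export to the block host $A$ with probability $1/K$. This adds at most $K$ to the excess at that inner host and multiplies every $a_o$ by $1-1/K$. Let $\bar a(x,s)=\sum_oz_oa_o(x,s)$ after this step, where the sum runs over the options of all remaining items.

For each upper host $x$ and each integer $i\ge0$, call the least $s$ with $\bar a(x,s)\le(1+1/K)^i$ a *checkpoint*, if such an $s$ exists. Since $\bar a\le2T$, each host has at most $k=O(K\log T)$ distinct checkpoints.

Suppose that new weights $z'$ preserve the export loads at all checkpoints. Given $s$, take the least $i$ with $\bar a(x,s)\le(1+1/K)^i$. Its checkpoint is at most $s$, and loads are nonincreasing in $s$. Therefore
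$$
\sum_oz'_oa_o(x,s)\le(1+1/K)^i\le1+(1+1/K)\,\bar a(x,s).
\tag{2}
$$
The right side exceeds the export load before Step 2 by at most one.

*Step 3: rounding.* Place $\{0,\dots,T\}$ in a dyadic system of intervals with $h=O(\log T)$ scales. For an upper host $x$ and a dyadic interval $I$, let $e_o(x,I)$ be the probability under $o$ that the item itself has host $x$ and time in $I$. Then $\sum_{x,I}e_o(x,I)=h$.

An option is *floating* if $0<z_o<1$ and its item has not been frozen by the procedure below. Let $f>0$ be the number of floating options, $J$ the set of their items, and $U$ the set of hosts that are legal for some item of $J$. We change only floating weights, and preserve:

1. the total weight of each item of $J$;
2. the export load at each checkpoint of each host of $U$; and
3. the sum $\sum_oz_oe_o(x,I)$, for every pair $(x,I)$ whose coefficients on floating options add up to more than $4h$.

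There are $|J|\le f/2$ equations of the first kind, at most $k|U|$ of the second, and fewer than $f/4$ of the third. Loads outside $U$ are unaffected.

If $k|U|\le f/4$, there is a nonzero direction that preserves all these equations. Move along it until a floating weight reaches zero or one.

Otherwise, $|J|<2k|U|$. For $U'\subseteq U$, let $J(U')$ be the set of items of $J$ with a legal host in $U'$. We find a nonempty $U'$ such that $J(U')$ can be assigned to legal hosts in $U'$, with at most $2k$ items per host.

To do so, start with $U'=U$ and maintain $|J(U')|\le2k|U'|$. If no assignment exists, Hall's theorem gives more than $2k|U''|$ items of $J(U')$ whose legal hosts in $U'$ all lie in some nonempty $U''\subsetneq U'$. Replace $U'$ by $U'\setminus U''$. This preserves the inequality, so the process ends with an assignment.

Freeze the weights of the items of $J(U')$ and record their assigned hosts. No host of $U'$ belongs to $U$ again. Thus each host receives at most $2k$ frozen items during the whole procedure.

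Both cases reduce $f$, so we eventually reach $f=0$. Once an equation of the third kind is dropped, its sum changes by at most $4h$. Every suffix of times is covered by at most $h$ disjoint dyadic intervals that contain no earlier time. The load from the items themselves therefore increases by at most $4h^2$. Exports are controlled by (2).

Finally, pool the options of each frozen item, using its assigned host. Every item now has one option. Combining these laws independently gives a random plan whose excess has increased by at most
$$
2K+1+4h^2+2k=O(K\log T).
$$
This proves the claim.

Apply the claim at each depth, solving the linear program again after each application. The excess remains
$$
1+O(dK\log T)=O(K\log N)=O(T^{5/6}).
$$
It is therefore at most $T$ for large $N$, as the claim requires.

All times are now deterministic, and the hosts form a fractional assignment. Round the excess up to an integer. At each host, the constraints are integer bounds on a nested family of sets of blocks, so they can be represented by capacities along a directed path. Integrality of network flows gives deterministic hosts that satisfy the same bounds. ∎

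**Proof of Lemma 4.** Every block other than $V$ has a neighbor in the top of its parent. If its host is a block, replace the host by such a neighbor. A node $x$ receives in this way only blocks that were hosted by $B(x)$ or its ancestors. All hosts are now nodes, and the excess is at most $(d+2)\Gamma$.

For $A\ne V$, choose $u_A\in A$ adjacent to $x_A$, and choose any $u_V\in Y_V$. Extend $F_A$ to $u_A$ by a shortest path in $G[A]$, and root it at $u_A$. Its maximum degree is at most $K+3$.

For a node $v$, let $A(v)$ be the largest block $A$ with $v\in F_A$. Then $A(v)\supseteq B(v)$. If $v\ne u_{A(v)}$, give $v$ its parent in $F_{A(v)}$. If $v=u_{A(v)}$ and $A(v)\neq V$, give it the parent $x_{A(v)}$.

Passing to the parent either enlarges $A(v)$ or moves toward the root of the same tree. We thus obtain a spanning tree rooted at $u_V$. The labels $\sigma(v)=t_{A(v)}\in[0,T]$ are nondecreasing toward the root.

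Each node lies in at most $d+1$ of the trees $F_A$. Hence, for $0\le s\le\sigma(x)$,
$$
\#\{\text{children }w\text{ of }x:\sigma(w)\ge s\}\le\sigma(x)-s+\Gamma',
\tag{3}
$$
where $\Gamma'=(d+2)\Gamma+(d+1)(K+3)$.

We decompose this spanning tree recursively. In a subtree $S$ with at least two nodes, choose a centroid $x$, so that every component of $S-x$ has at most $|S|/2$ nodes. Split off these components one at a time. Start with the one containing the parent of $x$, if it is present, and continue in nonincreasing order of the labels of the children. Then recurse in each component.

By (3), a node in the component of a child $w$ passes through at most $\sigma(x)-\sigma(w)+\Gamma'+1$ of these splits. A node in the parent's component passes through one. The centroid passes through at most $\sigma(x)+\Gamma'+1$.

A node $v$ is involved in at most $\log N$ centroid steps. The edges $xw$ that arise in its bounds are distinct edges of its path to the root. Their label differences, together with $\sigma(v)$, sum to at most $T$. The level is therefore at most $T+(\Gamma'+1)\log N$. ∎

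**Completion of the proof.** We may assume that $N$ is large. Starting at $T_0=\lceil\log^2N\rceil$, try successive values of $T$. For each, apply Lemmas 1 and 3 with $K=\lceil T^{1/3}\rceil$, and stop when a plan is found.

By Lemma 2, we stop with $T\le\max\{T_0,L^*\}$. Lemma 4 gives level at most $T+O(T^{1/3}\log^3N)$, which proves the theorem when $L^*\ge T_0$.

For the remaining case, choose one edge for each merge of an optimal schedule. These edges form a spanning tree of degree at most $L^*$, so [12] finds one of degree at most $L^*+1$. Its centroid decomposition has level at most $(L^*+1)\log N$, which is $O(\log^3N)$ when $L^*<T_0$. The algorithm returns the shallower of the two decompositions. ∎

### B. Proof of Theorem 2

There is a constant $\gamma>0$ for which the following problem is NP-hard [18]: given a cubic graph $H$ with $n$ nodes and an integer $a$, distinguish $\alpha(H)\ge a$ from $\alpha(H)\le a-\gamma n$.

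Lemma 5 turns this gap into a gap of $\gamma n-O(\log n)$ in $L^*=\Theta(n^4)$, which proves Theorem 2. It remains to prove the lemma.

**Construction.** Note that $n\ge4$. Number the edges of $H$ by $e=0,\dots,m-1$, where $m=3n/2$. Put
$$
w=120n^2,\qquad s_e=\frac{w^2}{2}+2we\quad(0\le e\le m),\qquad q=\frac{s_0}{3n},\qquad\Lambda=s_m+4n.
$$

The graph $G$ has a central node $z$. It is joined to the centers of $2n$ *filler* stars, each with $s_m+n$ pendant leaves.

For each edge $e$ of $H$ and each of its endpoints $i$, add a *helper* node $y_{i,e}$ and the following stars. A *shared leaf* is a node of degree two that is adjacent to its star's center and to $y_{i,e}$.

| Kind | Number | Pendant leaves in each | Shared leaves in each | Center joined to |
|---|---|---|---|---|
| Ballast | $s_m-s_0$ | $s_0$ | $0$ | $y_{i,e}$ |
| Parcel | $w$ | $s_e$ | $w$ | $z$ |
| Timer | $q$ | $s_m$ | $3n$ | see below |

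For each $i$, join its three helpers and its $3q$ timer centers in a path, and join one end of this path to $z$. Let $G_i$ be the resulting component of $G-z$.

The graph has $\Theta(n^8)$ nodes. Deleting the three helpers from $G_i$ leaves a forest. Thus $G-z$ has treewidth at most four, and $G$ has treewidth at most five.

**Upper bound.** Let $J$ be a maximum independent set of $H$. In the first $s_0$ rounds, the helpers act as follows.

- If $i\in J$, each helper of $i$ absorbs all $3nq=s_0$ shared leaves of its timers.
- If $i\notin J$, each helper of $i$ absorbs $j$ shared leaves of its $j$th parcel, for $j=0,\dots,w-1$. This takes at most $s_0$ rounds.

Every center absorbs its other leaves, one per round, starting in round one. Each helper absorbs its ballast stars in rounds $s_0+1,\dots,s_m$.

Every edge $e$ has an endpoint outside $J$. That endpoint's parcels for $e$ are complete after rounds $s_e+1,\dots,s_e+w$, respectively. The other endpoint's parcels are complete by round $s_e+w$. Hence $z$ can absorb all $2w$ parcels of $e$ in rounds $s_e+2,\dots,s_{e+1}+1$.

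Merging the path of a component takes $h=\lceil\log(3q+3)\rceil$ rounds. What remains of $G_i$ therefore becomes one cluster by round $s_m+h$ if $i\in J$, and by round $s_m+3n+h$ otherwise.

After round $s_m+h$, give $z$ a total of $n$ rounds for the components indexed by $J$, then $2n$ rounds for the fillers, and then $n-|J|$ rounds for the other components. The schedule has $\Lambda-\alpha(H)+h$ rounds.

**Lower bound.** Consider a schedule with $L$ rounds. We may assume $L\le\Lambda$. Call $i$ *fast* if $G_i$ ends before round $s_m+n$.

The first merge of a leaf is with a cluster that contains its center or its helper. Call the leaf *diverted* if this cluster does not contain its center. Pendant leaves are never diverted.

The center's cluster merges at most once per round. Hence a set that contains a star with $k$ undiverted leaves ends no earlier than round $k$. For the same reason, the number of leaves diverted to any one helper is at most
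$$
L\le s_0+3wn+4n\le s_0+4wn.
$$

We show that the fast nodes form an independent set. Suppose that both endpoints of an edge $e$ are fast. Each of their timers then has at least $2n$ diverted leaves. Each of the two helpers for $e$ thus spends at least $2nq=2s_0/3$ rounds on timer leaves. Together, the parcels of $e$ have at most
$$
2(s_0/3+4wn)=w^2/3+8wn
$$
diverted leaves.

A parcel of $e$ with $u$ diverted leaves ends no earlier than round $s_e+w-u$. Suppose that $z$ takes $k$ parcels of $e$ before round $s_e+w$. It takes them in distinct rounds, so they have at least $1+\dots+k\ge k^2/2$ diverted leaves. Since $n\ge4$,
$$
k^2\le\tfrac23w^2+16wn\le0.7w^2,\qquad\text{so that}\qquad k\le0.84w.
$$

Every parcel and every ballast star ends in round $s_0$ or later. A helper must take its $s_m-s_0$ ballast stars, so it can take at most
$$
(L-s_0+1)-(s_m-s_0)\le4n+1
$$
parcels. All helpers together take at most $3n(4n+1)\le0.11w$ parcels. Every other parcel is taken by $z$.

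The edges $e,\dots,m-1$ have $s_m-s_e$ parcels in total, and those of the edges after $e$ cannot end before round $s_e+w$. Hence $z$ takes at least $s_m-s_e-0.95w$ parcels in rounds $s_e+w,\dots,L$. There are at most $s_m-s_e-w+4n+1$ such rounds. This gives $6n^2=0.05w\le4n+1$, a contradiction.

At most $\alpha(H)$ nodes are therefore fast. The other components $G_i$ and the $2n$ fillers all end in round $s_m+n$ or later, and only $z$ can take them. Consequently,
$$
L\ge(s_m+n-1)+2n+(n-\alpha(H))=\Lambda-\alpha(H)-1.\qquad∎
$$

### C. Proof of Theorem 3

**(a)** Take a path $p_1,\dots,p_n$, a node $z$, and nodes $u_1,\dots,u_n$, where $u_i$ is adjacent to $p_i$ and to $z$. Attach a path of $n$ new nodes at $p_1$, another at $p_n$, and a path of $2n-1$ new nodes at $z$. Call these three paths tails.

The graph is planar and has $6n$ nodes. Deleting the edges $zu_i$ for $i\ge2$ leaves a spanning tree of maximum degree three. Its centroid decomposition gives $L^*\le3\log N$.

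The path $p_1,\dots,p_n$ with its two tails is one side of a connected bisection. We show that there is no other. Let $S$ be the side of a connected bisection that omits $z$.

Since $S$ is connected and has $3n$ nodes, it avoids the tail at $z$. If it omitted $p_1$ or $p_n$, it would also omit the corresponding tail and have at most $3n-1$ nodes. It therefore contains both, and hence the whole path. Its complement is connected, so $S$ also contains both tails of the path. This accounts for all $3n$ nodes.

The other side induces a tree in which $z$ has degree $n+1$. A connected split of a tree removes exactly one edge, so isolating $z$ takes at least $n+1$ further levels.

**(b)** Color the nodes by their membership in $C$, and put $\theta=\max_S(\mathbf w_S^T\mathbf 1_C)^2$. For a set $S$ of the decomposition, let
$$
q(S)=\min\{|S\cap C|,|S\setminus C|\},
$$
and let $k(S)$ count the edges of $G[S]$ whose ends have different colors. Put $\varphi(k)=2k-\sqrt k$. On the nonnegative integers, $\varphi$ is increasing and $k\le\varphi(k)\le2k$. Also,
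$$
\varphi(k_1+k_2)-\varphi(k_1)-\varphi(k_2)\ge\tfrac12\sqrt{\min\{k_1,k_2\}}.
\tag{4}
$$

We prove by induction that
$$
q(S)\le256\,\theta\,\varphi(k(S)).
\tag{5}
$$
This is clear for singletons. Otherwise, let $a$ be the size of the smaller child of $S$.

Suppose first that $a\le32\theta$. Take a centroid of the spanning tree from the definition of a tree-even split. Every branch at this centroid has at most $a$ nodes. At most $k(S)$ branches contain a node whose color differs from the centroid's. Hence $q(S)\le a\,k(S)$, and (5) follows.

Now suppose that $a>32\theta$. If the children share a majority color, where ties are allowed, then $q(S)=q(S_1)+q(S_2)$, and (4) gives (5).

Otherwise, the densities $\pi_i=|S_i\cap C|/|S_i|$ lie on opposite sides of $1/2$. The coefficient of the split gives $a(\pi_1-\pi_2)^2\le2\theta$, so $|\pi_1-\pi_2|<1/4$. Both children thus have $q(S_i)\ge a/4$. Counting the nodes that differ from the majority color of the larger child, we obtain
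$$
\begin{aligned}
q(S)-q(S_1)-q(S_2)&\le2a|\pi_1-\pi_2|\le\sqrt{8\theta a}\\
&\le\sqrt{32\,\theta\min_i q(S_i)}\le128\,\theta\sqrt{\min_i k(S_i)}.
\end{aligned}
$$
The last step uses the induction hypothesis. Since $k(S)\ge k(S_1)+k(S_2)$, inequality (4) again gives (5). Taking $S=V$ yields $q(V)\le512\,\theta\rho$.

Finally, put $\tau=\sqrt{\frac12\ln(2N/\delta)}$. Each $\mathbf w_S$ is a unit vector, so Hoeffding's inequality gives
$$
\mathbb P\big(|\mathbf w_S^T(\mathbf y-\mathbb E\mathbf y)|\ge\tau\big)\le2e^{-2\tau^2}=\delta/N.
$$
Under $H_0$, all $N-1$ coefficients have mean zero, and a union bound controls the type-1 error. Under $H_1$, some coefficient has a mean of absolute value $(\mu-\epsilon)\sqrt\theta\ge2\tau$, and the same inequality controls the type-2 error. ∎
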